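# Bounded Jumps Cannot Remove the Condition Number from Random Walk Learning, but Random Step Sizes Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the convergence rate of random walk SGD can be improved. For strongly convex local losses with condition number $\kappa$ and a walk with mixing time $\tau$, the guarantee for Metropolis-Hastings with Lévy Jumps (MHLJ) is a normalized error of order $\kappa\tau/T$ after $T$ updates. We show that, up to logarithms, the exact worst-case rate with non-increasing step sizes is $\tau/T+\kappa\tau^2/T^2$. The lower bound holds along every trajectory with bounded jumps on a hypercube, so no transition rule with such jumps avoids it. On a ring we prove a lower bound of $\sqrt\kappa\,(\tau/T)^{3/2}$. We then show that randomly resampling the step size attains the optimal rate $\tau/T$. Combined with exact Metropolis-Hastings importance sampling, this gives a method with no error gap whose rate is governed by the spectral gap of the uniform walk, even when the walk it actually runs is entrapped.

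## I. Introduction

In decentralized learning, data stay on the nodes of a network and no server coordinates the training. Random walk methods keep communication low by circulating one copy of the model, which each visited node updates with its own gradient. The goal is to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{v\in V}f_v(x),\tag{1}$$

where $f_v$ is the loss held by node $v$ and $n=|V|$.

Liu, El Rouayheb and Dwyer [1] observed that a walk implementing importance sampling can become entrapped at nodes with large smoothness constants. Their MHLJ algorithm frees the walk by making short random jumps. Its error bound consists of a gap caused by the jumps and a convergence term. In the normalization of Section II, the convergence term is

$$\tilde O\!\left(\frac{\bar L}{L_{\min}}\cdot\frac{\kappa\,\tau_{\rm mix}}{T}\right).\tag{2}$$

We ask three questions about this term.

1. Is the condition number $\kappa$, which is absent from the noise term under independent sampling, necessary?
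2. If so, can a better walk or a better step-size schedule remove it?
3. Must an entrapped walk pay for its own large mixing time?

### A. Previous Work

Random walk subgradient methods were analyzed in [3]. Sampling in proportion to smoothness was studied in [4] and implemented on graphs in [5]. The bound (2) builds on the $\kappa\tau_{\rm mix}/T$ bound of Even [6], whose proof adapts [7]. The journal version [2] of [1] has the same factor $\kappa$, with the inverse spectral gap of the MHLJ chain in place of its mixing time.

Lower bounds of order $\tau/T$ appear in [6], [8], [9]. They do not account for $\kappa$. Accelerated mini-batch methods [10] reach error $\epsilon$ with $\tilde O(\tau\sqrt\kappa+\tau/\epsilon)$ gradients, under a noise assumption imposed at every point. Here, as in [1], noise is bounded only at the optimum.

The closest lower bound is due to Kim, Cha and Yun [11]. For $K\lesssim\kappa$ epochs of a *deterministic cyclic* order with a constant step, they obtain normalized error $\Omega(\min\{1,\kappa^2/K^4\})$, against the upper bound $\tilde O(\kappa/K^2)$ of [7]. Their losses are rotated copies of one function, and the iterates follow a polygon. Our construction also keeps the iterate moving with a stiff loss, but it must work for a walk that backtracks. For this we use moving convex sets and an interior-ball estimate, two ideas from the theory of Moreau's sweeping process [12].

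Cyclic step sizes are used in practice [13], and random long steps can accelerate gradient descent [14]. Our steps are all shorter than $1/\bar L$ and serve a different purpose. We also use two standard tools: the Poisson equation [15], and the time change between a trap model and a variable-speed walk [16].

### B. Contributions

We prove that the condition number is necessary for every non-increasing schedule, and we identify its exact effect. We then remove it by randomizing the step size. For equal smoothness constants and $T\gtrsim\kappa$, the results are as follows. Logarithms are omitted and errors are capped at $1$.

| Step sizes | Upper bound | Lower bound |
|---|---|---|
| Constant, previous work | $\kappa\tau/T$ | $\tau/T$ |
| Non-increasing, this paper | $\tau/T+\kappa\tau^2/T^2$ | $\tau/T+\kappa\tau^2/T^2$ |
| Random, this paper | $\tau/T$ | $\tau/T$ |

For example, when $\kappa=\tau$, the three upper bounds reach a small constant error after $\tau^2$, $\tau^{3/2}$ and $\tau$ updates. The last two counts are optimal in their classes. Our upper bounds also cover unequal smoothness constants, and they answer the third question in the negative.

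### C. Organization

Section II fixes the setting. Section III describes the hard instance, and Section IV gives the algorithm. Section V states the results and the main lemmas. All proofs are in the Appendix.

## II. Problem Setting

### A. Network and Objective Function

The graph is connected, has $n\ge2$ nodes, and counts each node among its own neighbors. Each $f_v$ is $L_v$-smooth and $\mu$-strongly convex. The minimizer $x^*$ of (1) satisfies $\|\nabla f_v(x^*)\|\le\sigma$ for all $v$. We measure error by

$$\operatorname{err}(x)=\mu^2\|x-x^*\|^2/\sigma^2 .$$

The expression (2) is the first term of [1, Theorem 1] in these units, with the powers of $\mu$ restored from its proof. The letters $c$ and $C$ denote positive absolute constants.

### B. Data Heterogeneity

Let $\bar L$ and $L_{\min}$ be the mean and the minimum of the $L_v$. Put

$$\kappa=\bar L/\mu,\qquad w_v=\bar L/L_v,\qquad W=\bar L/L_{\min}.$$

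The regime of interest in [1] is $W=O(1)$, with $\max_vL_v$ possibly much larger than $\bar L$.

### C. Random Walk Learning

Given the visited nodes $v_0,v_1,\dots$, the update is

$$x^{t+1}=x^t-\gamma_tw_{v_t}\nabla f_{v_t}(x^t),\qquad 0\le\gamma_t\le1/\bar L.\tag{3}$$

Gradient steps are contractions, so $\|x^{t+1}-x^*\|\le(1-\gamma_tw_{v_t}\mu)\|x^t-x^*\|+\gamma_tw_{v_t}\sigma$. Hence

$$\operatorname{err}(x^0)\le1\quad\Longrightarrow\quad\operatorname{err}(x^t)\le1\ \text{ for all }t.\tag{4}$$

The Metropolis-Hastings importance sampling chain has

$$P_{IS}(u,v)=\min\{1/\deg u,\ L_v/(L_u\deg v)\}$$

for adjacent $u\ne v$. Its stationary law is $\pi_{IS}(v)\propto L_v$. Let $P_U$ be the same chain with all $L_v$ equal, and let $1-\lambda$ be the second largest eigenvalue of $P_U$.

With probability $p_J$, MHLJ replaces a $P_{IS}$ transition by a random number of simple random walk steps, between $1$ and $r$. Our results allow any law for this number.

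For an ergodic chain $P$ with stationary law $\nu$, let $\tau_{\rm mix}$ be the total variation mixing time at level $1/4$. Define the sampling bias

$$\delta=\sum_v|w_v\nu_v-1/n|\ \le\ 2W\|\nu-\pi_{IS}\|_{TV}.$$

It vanishes for $P_{IS}$.

## III. The Dragging Problem

Our obstruction occurs even when all $L_v$ are equal and no node traps the walk. Each node confines the model to a convex set, and consecutive nodes hold nearly the same set. The walk therefore drags the model along with it.

**Definition 1.** A *frame* assigns to each node $v$ a vector $g_v$ and a nonempty compact convex set $A_v$, both in the unit ball of a Euclidean space, such that

$$\sum_vg_v=0,\qquad\langle g_v,u\rangle\ge\tfrac12\quad\text{for all }u\in A_v.$$

A sequence $v_0,\dots,v_T$ is *$(m,\beta)$-slow* if $d_H(A_{v_i},A_{v_t})\le(|t-i|/m)^\beta$ for all $i,t$. Here $d_H$ is the Hausdorff distance.

Take $\mu=\sigma=1$. Write $x=(z,y)$ and $y=(s,q)$, where $z,s$ are scalars and $q$ lies in the space of the frame. For small parameters $R,\theta>0$, set

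$$K_v=A_v+B(0,\tfrac14),\qquad \mathcal C_v=\{(s,\theta su):0\le s\le R,\ u\in K_v\},$$

where $B$ denotes a closed ball. The set $\mathcal C_v$ is a truncated convex cone. The hard losses are

$$f_v(x)=\tfrac12\|x\|^2+\tfrac12(z-s)^2+\tfrac{\kappa-3}2\operatorname{dist}(y,\mathcal C_v)^2-\langle g_v,q\rangle .\tag{5}$$

They are $1$-strongly convex and $\kappa$-smooth. Since $\nabla f_v(0)=(0,0,-g_v)$, we have $x^*=0$ and $\|\nabla f_v(x^*)\|\le1$.

The distance term keeps $q$ aligned with the current vector $g_v$. These vectors average to zero, yet each one pushes the model away from $x^*$. The force that maintains the alignment is almost perpendicular to $y$, so it removes little of the error. The coordinate $z$ records the resulting bias, which prevents a final phase of small steps from erasing it.

## IV. SGD with Step-Size Jumps

With large steps, the model follows the moving sets closely and loses little norm. With very small steps, it hardly moves. At an intermediate step size it lags behind the sets, and their pull reduces the error. That size depends on the losses and on the current model, so Algorithm 1 samples it from a geometric grid.

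**Algorithm 1: SGD with step-size jumps**

*Input:* $P$, $x^0$, $v_0$, a step size $\gamma$, a number of scales $J$, a block weight $N$, and a horizon $T$ that is a multiple of $N$.

1. Set $x=x^0$, $v=v_0$ and $S=0$.
2. For $i=1,\dots,T/N$:
   - Draw $j$ uniformly from $\{0,\dots,J-1\}$, independently of everything else.
   - While $S<iN$: set $x\leftarrow x-2^{-j}\gamma w_v\nabla f_v(x)$ and $S\leftarrow S+w_v$, then draw the next node $v$ from $P(v,\cdot)$.
3. Return $x$.

For $J=1$ this is the constant-step method of [1], stopped when the clock $S$ reaches $T$. The clock advances slowly at nodes with large $L_v$.

**Remark 1 (Computation and communication).** Each update uses one gradient and one transition of $P$. Besides the model, the walk carries only the clock and the counters $i,j$.

## V. Convergence Results

**Theorem 1 (Lower bound for non-increasing steps).** Let all $L_v$ be equal, let $\kappa\ge C$, and consider either of the following cases.

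- **(a)** The graph is the hypercube of dimension $k\ge4$. Set $m=k/(8r)$ and $\beta=1$. The node sequence is arbitrary, with at most $r$ hops between updates.
- **(b)** The graph is the ring with $n\ge3$ nodes. Set $m=n^2/(16\pi^2r^2\ln 2T)$ and $\beta=1/2$. The walk is MHLJ with any $p_J\in[0,1]$.

Suppose $1\le T\le\kappa m/C$. There are losses as in Section II, and for each starting node a point $x^0$ with $\operatorname{err}(x^0)\le1$, with the following property. For every non-increasing step sequence in (3), every convex combination $\hat x$ of $x^0,\dots,x^T$ satisfies

$$\operatorname{err}(\hat x)\ \ge\ c\,\min\Big\{1,\ \kappa^\beta\Big(\frac mT\Big)^{1+\beta}\Big\}.\tag{6}$$

In case (a) this holds for every node sequence. In case (b) it holds on an event of probability at least $1/2$ that depends only on the walk.

The instance does not depend on the schedule, so the theorem covers adaptively chosen non-increasing steps and iterate averaging. Case (a) also covers decreasing $p_J$, non-reversible chains and walks with memory.

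**Theorem 2 (Convergence of Algorithm 1).** Suppose that one of the following holds:

- **(i)** $P$ is ergodic, $\delta\le1/2$ and $N\ge8W\tau_{\rm mix}$.
- **(ii)** $P=P_{IS}$ and $N\ge W(4+\ln n)/\lambda$.

Draw $v_0$ with probability proportional to $\nu_vw_v$, which is the uniform law in case (ii). If all $L_v$ are equal, $v_0$ may instead be arbitrary. Let $0<\gamma\le\min\{1/(3\bar L),1/(2\mu N)\}$. Then Algorithm 1 makes at most $4T$ updates in expectation, and its output satisfies

$$\mathbb E\operatorname{err}(x)\le C\Big[e^{-\gamma\mu T/(96J)}\operatorname{err}(x^0)+J\gamma\mu N\big(1+2^{-J}\gamma\bar LN\big)+\delta^2\Big].\tag{7}$$

**Corollary 1.** Take $P,N,v_0$ as in Theorem 2. Let $\operatorname{err}(x^0)\le1$, $T\ge288J\kappa\ln T$ and $\gamma=96J\ln T/(\mu T)$. Then

$$\mathbb E\operatorname{err}(x)\le C\delta^2+C\cdot\begin{cases}\dfrac{N\ln T}T+\kappa\Big(\dfrac{N\ln T}T\Big)^2,&J=1,\\[3mm]\dfrac{N\ln^2N\,\ln T}T,&J=\lceil\log_2N\rceil.\end{cases}$$

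In case (i), constant steps improve (2) by a factor of order $\min\{\kappa,T/N\}$, and random steps improve it by $\kappa$, up to logarithms.

In case (ii), random steps give error $\tilde O(W\ln n/(\lambda T))$ with no gap. The mixing time of the entrapped chain does not appear. For example, take a bounded-degree expander in which one node has $n$ times the smoothness of all the others. The walk leaves that node with probability $O(1/n)$, so $\tau_{\rm mix}=\Omega(n)$, whereas $N=O(\ln n)$ suffices.

**Corollary 2 (Exact rates).** Let all $L_v$ be equal, and run MHLJ with fixed $r$ and any $p_J$. Put $\tau=k$ on the hypercube and $\tau=n^2$ on the ring, and assume $T\ge C\kappa\ln(2\tau)\ln(2T)$.

Consider the supremum of $\mathbb E\operatorname{err}(x^T)$ over dimensions, losses, starting nodes and points with $\operatorname{err}(x^0)\le1$. Let $\mathcal E_\downarrow$ be its infimum over predetermined non-increasing schedules in (3). Let $\mathcal E$ be its infimum over all random schedules in (3) that are independent of the walk. Up to logarithms in $\tau$ and $T$,

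$$\begin{aligned}\mathcal E_\downarrow&=\tilde\Theta\big(\min\{1,\ \tau/T+\kappa\tau^2/T^2\}\big)&&\text{on the hypercube},\\ \mathcal E&=\tilde\Theta\big(\min\{1,\ \tau/T\}\big)&&\text{on both graphs}.\end{aligned}$$

We do not determine $\mathcal E_\downarrow$ on the ring, where the exponent $3/2$ in (6) does not match the exponent $2$ in Corollary 1. The constants in Theorem 1 are not optimized. Like the theorem of [1], our results assume that every local loss is strongly convex, which excludes the rank-one losses in the experiments of [1].

The proofs face two difficulties.

1. The lower bound must hold for a walk that backtracks and for step sizes that vary over many scales.
2. The upper bound must control how far the model travels during a whole block, even when $\gamma\bar LN\gg1$.

The first is handled by a deterministic statement.

**Lemma 1.** Let $\beta\in[1/2,1]$, $\kappa\ge C$ and $1\le T\le\kappa m/C$. For any frame there are $R,\theta$, and a point $x^0$ depending only on these data and $v_0$, with $\operatorname{err}(x^0)\le1$, such that the losses (5) satisfy (6) for every $(m,\beta)$-slow sequence and every non-increasing schedule.

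**Remark 2.** A cyclic order on $n\ge3$ losses is $(n/2\pi,1)$-slow for the ring frame given in the Appendix. After $K\le\kappa/C$ epochs, Lemma 1 therefore gives error $\Omega(\min\{1,\kappa/K^2\})$. In squared distance, this improves the bound of [11] and matches [7] up to logarithms.

For the second difficulty, we compare different step sizes along the same path. Fix nodes $v_0,\dots,v_{M-1}$ of total weight $\omega=\sum_tw_{v_t}\in[N/2,3N/2]$, and a point $x$. Let $x_t^j$ be the iterates started at $x$ with step $\eta_j=2^{-j}\gamma$. Define

$$D_j=\eta_j\sum_{t<M}w_{v_t}\big\langle\nabla f_{v_t}(x_t^j)-\nabla f_{v_t}(x^*),\ x_t^j-x^*\big\rangle .$$

Let $D$ and $\bar\eta$ be the averages of $D_j$ and $\eta_j$ over $0\le j<J$, and put $\rho=\gamma N\sigma$.

**Lemma 2.** If $\gamma\le\min\{1/(3\bar L),1/(2\mu N)\}$, then for all $j<J$ and $t\le M$,

$$\|x_t^j-x\|\le\Delta:=\Big(\sqrt3\,J+\sqrt{J\eta_{J-1}\bar LM}\Big)\sqrt D+2\rho,\tag{8}$$

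$$\bar\eta\mu N\|x-x^*\|^2\le12D+16\rho^2.\tag{9}$$

The quantity $D_j$ measures the contraction toward $x^*$ at scale $j$. Thus (8) says that if one step size moves the model far, then some step size in the grid contracts it strongly.

## Appendix: Proofs

### A. Intermediate Lemmas

**Proof of Lemma 1.** We work with $\mu=\sigma=1$. The general case follows by replacing $f_v(x)$ with $(\sigma^2/\mu)f_v(\mu x/\sigma)$. Set

$$\Gamma=10^6,\qquad\ell=\kappa-3,\qquad\gamma_*=\frac1{4T},\qquad a=\gamma_*\ell m .$$

Taking $C=8\Gamma^2$ ensures $\ell,a\ge\Gamma^2$. Choose

$$b=\frac{\min\{a^{1+\beta},\ell\}}\Gamma,\qquad R^2=\frac b{64\ell},\qquad\theta=64R,\qquad\varepsilon=\frac4\ell+\theta Ra^{-\beta}.$$

Then $b\ge\Gamma$, $a^\beta\ge\Gamma$, $\theta R=b/\ell$ and $\theta^2\le64/\Gamma$. Since $\ell\varepsilon=4+ba^{-\beta}$, we obtain

$$\varepsilon\le\frac{5\theta R}\Gamma\le\frac R{200},\qquad\varepsilon\le\frac{5\gamma_*m}\Gamma.\tag{10}$$

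Start at $z^0=R$ and $y^0=(R,\theta Ru)$ for any $u\in A_{v_0}$. By (4), $\|x^t\|\le1$ for all $t$.

Let $p^t$ be the projection of $y^t$ onto $\mathcal C_{v_t}$. Put $e_t=\|y^t-p^t\|$ and $\alpha_t=\gamma_t\ell$. The updates are

$$\begin{aligned}y^{t+1}&=(1-\alpha_t)y^t+\alpha_tp^t+\gamma_t\phi^t,\qquad\phi^t=-y^t+(z^t-s^t,\ g_{v_t}),\\ z^{t+1}&=(1-2\gamma_t)z^t+\gamma_ts^t .\end{aligned}\tag{11}$$

We have $\|\phi^t\|\le4$. Because $\alpha_t+2\gamma_t\le1$ and the first coordinate of $p^t$ is nonnegative, induction gives $s^t,z^t\ge0$.

Let $t_*$ be the first $t<T$ with $\gamma_t<\gamma_*$, or $T$ if there is none.

*Step 1: $e_t\le\varepsilon$ for $t\le t_*$.* Unrolling (11) writes $y^t$ as a convex combination of $y^0$ and the points $p^i+\phi^i/\ell$ for $i<t$. Assign lag $t$ to $y^0$ and lag $t-i$ to the $i$-th point.

For $0\le j<t$, the total weight of lags exceeding $j$ is $\prod_{i=t-j}^{t-1}(1-\alpha_i)\le(1-\gamma_*\ell)^j$. The mean lag is therefore at most $1/(\gamma_*\ell)$. Also,

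$$d_H(\mathcal C_{v_i},\mathcal C_{v_t})\le\theta R\,((t-i)/m)^\beta.$$

Convexity of the distance to $\mathcal C_{v_t}$ and Jensen's inequality now give $e_t\le4/\ell+\theta Ra^{-\beta}=\varepsilon$.

*Step 2: the change in norm.* Write $p^t=(\bar s,\theta\bar su)$ with $u\in K_{v_t}$. Then $\|u\|\le5/4$ and $\langle g_{v_t},u\rangle\ge1/4$. By Step 1 and (10), for $t\le t_*$,

$$\|y^t\|\ge R/2\quad\Longrightarrow\quad\bar s\ge R/3\ \text{ and }\ s^t\ge R/4.\tag{12}$$

Call a time $t<t_*$ *intermediate* if $R/2\le\|y^t\|<R$. Since $0\in\mathcal C_{v_t}$, at such a time $0<\bar s\le\|p^t\|\le\|y^t\|<R$. Thus $p^t$ can be scaled slightly in both directions within $\mathcal C_{v_t}$, and $y^t-p^t$ is orthogonal to $p^t$. Writing $y^t-p^t=(n_0,n_1)$, optimality of the projection gives

$$n_0=-\theta\langle n_1,u\rangle,\qquad\langle n_1,u'-u\rangle\le0\quad\text{for all }u'\in K_{v_t}.\tag{13}$$

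Orthogonality also gives $\langle y^t,y^t-p^t\rangle=e_t^2$. Using $s^tz^t\ge0$ and $2R^2=\theta R/32$,

$$\langle y^t,\phi^t\rangle\ge-2R^2+\theta R/12-\varepsilon\ge\theta R/20.$$

Since $\|y^{t+1}\|^2\ge\|y^t\|^2+2\langle y^t,y^{t+1}-y^t\rangle$, every intermediate time satisfies

$$\|y^{t+1}\|^2\ge\|y^t\|^2+\gamma_t\theta R/10-2\varepsilon\alpha_te_t.\tag{14}$$

*Step 3: bounding $\sum\alpha_te_t$.* Let $I$ be an interval of intermediate times with first element $t_0$, and write $\gamma(I)=\sum_{t\in I}\gamma_t$.

Suppose first that $|I|\le1+m/64$, and fix $u_0\in A_{v_{t_0}}$. Slowness gives $B(u_0,1/8)\subset K_{v_t}$ for all $t\in I$. By (13), $\langle n_1,u-u_0\rangle\ge\|n_1\|/8$. Moreover $\|u-u_0\|\le9/4$.

Consider the seminorm $\Psi(s,q)=\|q-\theta su_0\|$, which is at most twice the Euclidean norm. If $e_t>0$, then $n_1\ne0$ and $u\ne u_0$. With $\zeta=(u-u_0)/\|u-u_0\|$,

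$$\Psi(y^t)-\Psi(p^t)\ge\langle\zeta,n_1-\theta n_0u_0\rangle\ge\Big(\frac1{18}-\frac54\theta^2\Big)\|n_1\|\ge\frac{e_t}{20}.$$

The last step uses $e_t\le(1+5\theta/4)\|n_1\|$. The resulting inequality is trivial if $e_t=0$. By (11),

$$\Psi(y^{t+1})\le\Psi(y^t)-\alpha_te_t/20+8\gamma_t.$$

Since $\Psi(y^{t_0})\le\frac94\theta R+2\varepsilon\le3\theta R$, summing gives $\sum_{t\in I}\alpha_te_t\le60\theta R+160\gamma(I)$.

A general $I$ splits into at most $1+64|I|/m$ such intervals, and $|I|\le\gamma(I)/\gamma_*$. Hence, by (10),

$$\begin{aligned}2\varepsilon\sum_{t\in I}\alpha_te_t&\le120\varepsilon\theta R+2\varepsilon\Big(\frac{3840\,\theta R}{\gamma_*m}+160\Big)\gamma(I)\\&\le\frac{R^2}{100}+\frac{40000}\Gamma\,\theta R\,\gamma(I).\end{aligned}$$

As $40000/\Gamma<1/10$, inequality (14) shows that $\|y\|^2$ falls by at most $R^2/100$ over any interval of intermediate times.

*Step 4: conclusion.* Before $t_*$, each update moves $y$ by at most $e_t+4\gamma_t\le2\varepsilon\le R/100$. Initially $\|y^0\|\ge R$. Whenever the norm drops below $R$, it therefore lands in $[0.99R,R)$. By Step 3, it cannot then fall below $R/2$ before returning to at least $R$ or passing time $t_*$. Thus $\|y^t\|\ge R/2$ for all $t\le t_*$.

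By (11) and (12), $z^t\ge R/8$ for $t\le t_*$. All later steps are smaller than $\gamma_*$, and $s^t\ge0$. So for every $t\le T$,

$$z^t\ge(R/8)(1-2\gamma_*T)=R/16.$$

Every convex combination of the iterates therefore has error at least $R^2/256$. Finally,

$$R^2=\frac1{64\Gamma}\min\Big\{1,\ \ell^\beta\Big(\frac m{4T}\Big)^{1+\beta}\Big\},$$

which proves (6). ∎

**Proof of Lemma 2.** Translate so that $x^*=0$. Put

$$g_t=w_{v_t}\nabla f_{v_t}(0),\qquad H_t(x)=w_{v_t}\big(f_{v_t}(x)-f_{v_t}(0)\big)-\langle g_t,x\rangle.$$

Then $\sum_t\|g_t\|\le2N\sigma$. Each $H_t$ is convex and $\bar L$-smooth, with minimum $H_t(0)=0$. For $a=\nabla H_t(x)$, the standard inequalities are

$$0\le H_t(x)\le\langle a,x\rangle,\qquad\|a\|^2\le2\bar LH_t(x),\qquad\|a\|^2\le\bar L\langle a,x\rangle.\tag{15}$$

We also use the following fact about nonnegative sequences, which follows by induction from the triangle inequality in the plane:

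$$u_{i+1}\le\sqrt{u_i^2+h_i}+b_i\ \text{ for all }i\quad\Longrightarrow\quad u_t\le\Big(u_0^2+\sum_{i<t}h_i\Big)^{1/2}+\sum_{i<t}b_i.\tag{16}$$

*Proof of (8).* Compare the iterates $y_t$ and $y_t'$ at two consecutive step sizes $2\eta$ and $\eta$, where $\eta\le1/(6\bar L)$. Put $d_t=y_t-y_t'$, $a=\nabla H_t(y_t)$ and $a'=\nabla H_t(y_t')$. Then

$$d_{t+1}=d_t-\eta(2a-a')-\eta g_t.$$

Convexity gives $\langle a,d_t\rangle\ge H_t(y_t)-H_t(y_t')\ge\langle a',d_t\rangle$. Therefore

$$\langle2a-a',d_t\rangle\ge H_t(y_t)-H_t(y_t').$$

By (15),

$$\|2a-a'\|^2\le6\|a\|^2+3\|a'\|^2\le12\bar LH_t(y_t)+6\bar LH_t(y_t').$$

When we expand the square, the coefficient of $H_t(y_t)$ is $-2\eta+12\eta^2\bar L\le0$. Hence

$$\|d_t-\eta(2a-a')\|^2\le\|d_t\|^2+3\eta H_t(y_t').$$

Applying (15) and (16) yields

$$\|x_t^j-x_t^{j+1}\|\le\sqrt{3D_{j+1}}+2\eta_{j+1}N\sigma.$$

At the smallest step size, Cauchy-Schwarz and (15) give

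$$\|x_t^{J-1}-x\|\le\sqrt{\eta_{J-1}\bar LMD_{J-1}}+2\eta_{J-1}N\sigma.$$

Add these inequalities from scale $j$ to scale $J-1$. The noise terms sum to $2\eta_jN\sigma\le2\rho$. Also $\sum_i\sqrt{D_i}\le J\sqrt D$ and $D_{J-1}\le JD$. This proves (8).

*Proof of (9).* Fix $j$ and let $a_t=\nabla H_t(x_t^j)$. Then

$$\|x_t^j\|^2\le\|x_t^j-\eta_ja_t\|^2+2\eta_j\langle a_t,x_t^j\rangle\le\big(\|x_{t+1}^j\|+\eta_j\|g_t\|\big)^2+2\eta_j\langle a_t,x_t^j\rangle.$$

Applying (16) backward in time gives $\|x\|\le(\|x_t^j\|^2+2D_j)^{1/2}+2\rho$. Thus

$$\|x\|^2\le2\|x_t^j\|^2+4D_j+8\rho^2.$$

Multiply by $\eta_j\mu w_{v_t}$ and sum over $t<M$. Strong convexity gives $\eta_j\mu\sum_tw_{v_t}\|x_t^j\|^2\le D_j$, and $\eta_j\mu\omega\le1$. Hence $\eta_j\mu\omega\|x\|^2\le6D_j+8\rho^2$. Averaging over $j$ and using $\omega\ge N/2$ proves (9). ∎

For the next lemma, put $\xi_v=\nabla f_v(x^*)$, $\bar w=\sum_v\nu_vw_v$ and $\bar\xi=\bar w^{-1}\sum_v\nu_vw_v\xi_v$. Since $\sum_v\xi_v=0$ and $\delta\le1/2$, we have $\bar w\ge1/2$ and $\|\bar\xi\|\le2\delta\sigma\le\sigma$. A *block* is one pass of the outer loop of Algorithm 1.

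**Lemma 3.** Under the assumptions of Theorem 2:

1. There is $h:V\to\mathbb R^d$ with $h_v-(Ph)_v=w_v(\xi_v-\bar\xi)$ and $\|h_v\|\le N\sigma$ for all $v$.
2. Each block has weight $\omega\in[N/2,3N/2]$, and its number of updates $M$ satisfies $\mathbb EM\le4N$.

*Proof.* In case (i), let $\psi_v=w_v(\xi_v-\bar\xi)$. This function has $\nu$-mean zero and norm at most $2W\sigma$. The standard bound $\|P^t(v,\cdot)-\nu\|_{TV}\le2^{-\lfloor t/\tau_{\rm mix}\rfloor}$ [17, §4.5] shows that $h=\sum_{t\ge0}P^t\psi$ has norm at most $8W\tau_{\rm mix}\sigma$. It solves the required equation.

In case (ii), $\bar\xi=0$. Let $Q=\operatorname{diag}(w)^{-1}(I-P_{IS})$. For adjacent $u\ne v$,

$$-Q(u,v)=\frac1{\bar L}\min\Big\{\frac{L_u}{\deg u},\frac{L_v}{\deg v}\Big\}\ge\frac{P_U(u,v)}W.$$

Thus $Q$ is a symmetric graph Laplacian, and comparison of quadratic forms shows that its spectral gap is at least $\lambda/W$. Since $e^{-sQ}$ is stochastic and $\sum_v\xi_v=0$,

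$$\|(e^{-sQ}\xi)_v\|\le\sigma\min\{1,\sqrt n\,e^{-s\lambda/W}\}.$$

So $h=\int_0^\infty e^{-sQ}\xi\,ds$ solves $Qh=\xi$ and has norm at most $\sigma(W/\lambda)(1+\frac12\ln n)\le N\sigma$. This proves part 1.

In both cases $N\ge2W\ge2$, using $\lambda\le2$ in case (ii). The clock overshoots each block boundary by less than $W$, which gives the range of $\omega$. If all $L_v$ are equal, then $M=\omega$ and we are done.

Otherwise, let $S_t=\sum_{i<t}w_{v_i}$. A block consists of the times $t$ at which $S_t$ lies in a fixed interval $I$ of length $N$. The law of $v_0$ has density $w/\bar w$ with respect to $\nu$. Shifting a two-sided stationary chain gives

$$\mathbb EM\le1+\frac1{\bar w}\,\mathbb E_\nu\sum_{t\ge1}w_{v_{-t}}\mathbf 1\{w_{v_{-1}}+\dots+w_{v_{-t}}\in I\}.$$

The nonzero summands are the lengths of disjoint intervals inside $[\inf I-W,\sup I]$. Hence $\mathbb EM\le1+2(N+W)\le4N$. ∎

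The last lemma is the usual variance lower bound (compare [6], [8]), in the form needed here.

**Lemma 4.** Let all $L_v$ be equal and let $P$ be symmetric. Suppose $P\varphi=(1-\eta)\varphi$, where $0<\eta\le1$, $|\varphi|\le1$ and $\frac1n\sum_v\varphi_v^2\ge\frac12$. There is an instance with $\operatorname{err}(x^0)=1$ such that, for a uniform start and every schedule independent of the walk,

$$\mathbb E\operatorname{err}(x^T)\ge\frac1{8(1+2\eta T)}.$$

*Proof.* Normalize $\mu=\sigma=1$, and take $f_v(x)=x^2/2-\varphi_vx$ and $x^0=1$. Since $\varphi$ has mean zero, $x^*=0$. Conditionally on the schedule, $x^T=a+\sum_{t<T}a_t\varphi_{v_t}$, with nonnegative coefficients satisfying $a+\sum_ta_t=1$. Hence

$$\mathbb E(x^T)^2\ge a^2+\tfrac12\sum_{i,t}a_ia_t(1-\eta)^{|t-i|}.$$

Split the times into at most $1+2\eta T$ intervals within which $|t-i|\le1/(2\eta)$, so that $(1-\eta)^{|t-i|}\ge1/2$. Keep only pairs in the same interval and apply Cauchy-Schwarz. The right side is then at least $a^2+(1-a)^2/(4(1+2\eta T))$, which gives the claim. ∎

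### B. Formal Proofs

**Proof of Theorem 1.** By Lemma 1, it suffices to find frames for which the node sequences are slow.

(a) Identify $V$ with $\{-1,1\}^k$ and set

$$g_v=v/\sqrt k,\qquad A_v=\{u:\|u\|_\infty\le k^{-1/2},\ \langle g_v,u\rangle\ge\tfrac12\}.$$

This is a frame, and $g_v\in A_v$. Let $v,v'$ be adjacent and let $u\in A_v$. Then $\langle g_{v'},u\rangle\ge\frac12-\frac2k$. The point

$$u'=(1-4/k)\,u+(4/k)\,g_{v'}$$

therefore belongs to $A_{v'}$, and $\|u'-u\|\le8/k$. So $d_H(A_v,A_{v'})\le8/k$. Every sequence with at most $r$ hops per update is thus $(k/(8r),1)$-slow.

(b) Set $g_v=(\cos(2\pi v/n),\sin(2\pi v/n))$ and $A_v=\{g_v\}$. With equal $L_v$, the MHLJ walk lifts to a walk $Z_t$ on $\mathbb Z$ whose increments are independent, symmetric and bounded by $r$. Hoeffding's inequality gives, for $i<t$,

$$\Pr\big(|Z_t-Z_i|>2r\sqrt{(t-i)\ln2T}\big)\le\frac1{2T^2}.$$

There are at most $T^2$ pairs $0\le i<t\le T$. With probability at least $1/2$, all of them therefore satisfy

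$$\|g_{v_t}-g_{v_i}\|\le\frac{2\pi}n|Z_t-Z_i|\le\sqrt{(t-i)/m}.\qquad∎$$

**Proof of Theorem 2.** The bound on the number of updates follows from Lemma 3. Take $x^*=0$ and consider one block. Let $X$ and $X'$ be the model at its start and at the start of the next block. Let $h$ and $h'$ be the values of the function from Lemma 3 at the corresponding nodes.

Apply Lemma 2 with $x=X$, using the notation of its proof. By (15) and $2\eta_j\bar L\le1$,

$$\|x_{t+1}^j\|^2\le\|x_t^j\|^2-\eta_j\langle\nabla H_t(x_t^j),x_t^j\rangle-2\eta_j\langle g_t,x_t^j\rangle+2\eta_j^2\|g_t\|^2.$$

Sum over the block and use (8) to replace $x_t^j$ by $X$ in the noise term. Then average over $j$, which is independent of $X$ and of the walk:

$$\mathbb E\|X'\|^2\le\mathbb E\Big[\|X\|^2-D-2\bar\eta\Big\langle X,\sum_tg_t\Big\rangle+4\bar\eta N\sigma\Delta\Big]+8\rho^2.\tag{17}$$

Block boundaries are bounded stopping times, and $h_{v_{t+1}}-(Ph)_{v_t}$ is a martingale difference. Lemma 3 and optional stopping give

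$$\mathbb E\Big\langle X,\sum_tg_t\Big\rangle=\mathbb E\langle X,\ \omega\bar\xi+h-h'\rangle.\tag{18}$$

Define the potentials $\Phi=\mathbb E\|X-\bar\eta h\|^2$ and $\Phi'=\mathbb E\|X'-\bar\eta h'\|^2$. Expand $\Phi'-\Phi$ and insert (17) and (18). The terms in $\langle X,h\rangle$ cancel. The terms linear in $h'$ combine into $-2\bar\eta\langle X'-X,h'\rangle$, which is at most $2\bar\eta N\sigma\Delta$. Also $\bar\eta^2\|h'\|^2\le\rho^2$ and $\omega\|\bar\xi\|\le3N\delta\sigma$. Therefore

$$\Phi'-\Phi\le\mathbb E\big[-D+6\bar\eta N\sigma\Delta+6\bar\eta N\delta\sigma\|X\|\big]+9\rho^2.\tag{19}$$

We have $\gamma/J\le\bar\eta\le2\gamma/J$. By the definition of $\Delta$ and Young's inequality,

$$6\bar\eta N\sigma\Delta\le12\rho\Big(\sqrt3+\sqrt{\eta_{J-1}\bar LM}\Big)\sqrt D+24\rho^2\le\frac D2+C\rho^2\big(1+\eta_{J-1}\bar LM\big).$$

Put $\chi=\bar\eta\mu N\le1/2$. Inequality (9) and Young's inequality give

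$$-\frac D2\le-\frac\chi{24}\|X\|^2+\rho^2,\qquad6\bar\eta N\delta\sigma\|X\|\le\frac\chi{48}\|X\|^2+432\,\chi\frac{\delta^2\sigma^2}{\mu^2}.$$

Insert these bounds into (19), and use $\mathbb E\|X\|^2\ge\Phi/2-\rho^2$ and $\mathbb EM\le4N$:

$$\Phi'\le\Big(1-\frac\chi{96}\Big)\Phi+C\rho^2\big(1+2^{-J}\gamma\bar LN\big)+C\chi\frac{\delta^2\sigma^2}{\mu^2}.$$

Iterate over the $T/N$ blocks. We have $\chi\ge\gamma\mu N/J$, so

$$\rho^2\le\rho^2/\chi\le J\gamma\mu N\,\sigma^2/\mu^2.$$

The initial potential is at most $2\|x^0\|^2+2\rho^2$. The final mean squared norm is at most twice the final potential plus $2\rho^2$. Multiplying by $\mu^2/\sigma^2$ gives (7). ∎

**Proof of Corollary 1.** The condition on $T$ gives $\gamma\le1/(3\bar L)$. If $\gamma\le1/(2\mu N)$, substitute into (7). Its first term is at most $1/T$, and $2^{-J}\gamma\bar LN\le1$ when $J=\lceil\log_2N\rceil$. If $\gamma>1/(2\mu N)$, the claimed bounds exceed an absolute constant and follow from (4). ∎

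**Proof of Corollary 2.** Both graphs are regular. With equal $L_v$, the MHLJ matrix is a convex combination of $P_U,P_U^2,\dots,P_U^r$. Hence $W=1$ and $\delta=0$. Each transition makes at least one step of $P_U$, so the mixing time is at most that of $P_U$. This is $O(k\log k)$ on the hypercube [18] and $O(n^2)$ on the ring [17].

For the upper bounds, apply Corollary 1 with $N=8\tau_{\rm mix}(P_U)$ and horizon $N\lfloor T/N\rfloor$, and use zero steps afterwards. If $T<N$, use (4).

For the lower bounds, apply Lemma 4 with $\varphi_v=v_1$ on the hypercube and $\varphi_v=\cos(2\pi v/n)$ on the ring. Their eigenvalues under $P_U$ are $1-2/(k+1)$ and $(1+2\cos(2\pi/n))/3$. Under MHLJ they therefore have eigenvalue $1-\eta\ge0$ with $\eta=O(r/\tau)$. This gives $\mathcal E_\downarrow\ge\mathcal E=\Omega(\min\{1,\tau/T\})$.

On the hypercube, Theorem 1(a) also gives $\mathcal E_\downarrow=\Omega(\min\{1,\kappa\tau^2/T^2\})$ when $\kappa\ge C$ and $T\le\kappa m/C$. If either condition fails, this expression is $O(\min\{1,\tau/T\})$ and is already covered. Taking the larger of the two lower bounds completes the proof. ∎
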